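# Off-policy Value Evaluation in Low-Rank Tree MDPs with Arbitrarily Many Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the value of a history-dependent policy from trajectories logged by another policy, when observations are not Markov. Importance sampling does not depend on the number of observations, but its error is exponential in the horizon. Fitting a model can avoid that cost, but it requires a small observation space or a correctly specified function class. We show that both costs can be avoided at once. If the environment has rank at most $K$, as every time-invariant POMDP with $K$ hidden states does, then any target policy can be evaluated from $n$ trajectories of length $H$ with error $(H\ln n/p)^{O(K)}/\sqrt n$. Here $p$ is the smallest action probability of the known behavior policy. The observation space may be infinite, and no function class, observability, mixing or state coverage is assumed. The power of $n$ is optimal, and the exponent of $H$ is optimal up to a constant factor.

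## 1 Introduction

In off-policy value evaluation, one predicts the return of a target policy from data logged by a behavior policy. Such predictions are used to decide whether a policy is safe to deploy, so they should rest on few assumptions.

Jiang and Li (2016) contrast two ways of making them. Importance sampling (IS) is indifferent to the size of the problem and needs no function approximation, but it deteriorates exponentially with the horizon. Regression copes with long horizons, but in large spaces it relies on a function class whose bias is hard to assess. Jiang and Li sought the strengths of both. They also identified an obstacle: in *tree MDPs*, where the state is the whole history, the Cramér–Rao bound contains cumulative importance ratios. Some prior knowledge is therefore necessary. Their alternative, the DAG MDP, assumes that we know which histories lead to the same state.

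We ask how little prior knowledge suffices, and find that one integer does. It is enough to know a bound on the dimension of the environment's memory. Nothing needs to be known about how that memory shows in the observations, even if no observation is ever seen twice. The paper makes three contributions.

1. We propose the *replay estimator*. It fits a model supported on logged observations, and checks that model on events built by running the target policy on rearrangements of those observations.
2. We prove a root-$n$ error bound, up to logarithms, that is polynomial in the horizon for fixed rank and independent of the observation space (Theorem 1). It covers every history-dependent target and every bounded return.
3. We derive confidence intervals and agnostic policy selection, and show that the exponent of the horizon must grow linearly with the rank.

## 2 Related Work

With Markov observations, marginalized weights remove the exponential dependence on the horizon (Liu et al., 2018; Xie et al., 2019; Kallus and Uehara, 2020). These methods need a tabular problem or accurate function approximation. For POMDPs, Uehara et al. (2023) use function classes together with observability conditions.

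Zhang and Jiang (2025) evaluate history-dependent targets given a realizable model class, belief coverage and a revealing condition. They also prove hardness for methods that query the target only on logged histories. Our estimator queries it on synthetic histories, in the spirit of Fonteneau et al. (2013). Jajoo (2026) proves an exponential lower bound with two hidden states per stage. The dynamics there depend on the stage, so the rank used here is not bounded.

The closest result is due to Dann et al. (2021). They evaluate *stationary, memoryless* policies in low-rank MDPs with rich observations and no function class, using a number of episodes polynomial in the horizon with exponent linear in the rank. Such a policy induces a single transition matrix, so its expected rewards can be extrapolated by the Cayley–Hamilton theorem. They need low rank only for that matrix. A history-dependent policy induces no such matrix, and it can react to observations in exponentially many ways. To our knowledge, no guarantee like Theorem 1 has been published for such policies, even with two hidden states.

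We borrow several ideas:

- Rank and linear realizations come from the theory of weighted automata and predictive state representations (Carlyle and Paz, 1971; Littman et al., 2001). Related stability norms appear in Chen et al. (2023).
- Renorming to control matrix products goes back to Rota and Strang (1960). Epperlein and Wirth (2023) discuss uniform polynomial growth bounds.
- Lemma 3 adapts the potential argument behind weak regularity and multicalibration (Frieze and Kannan, 1999; Trevisan et al., 2009; Hébert-Johnson et al., 2018).
- The statistical analysis uses minimum-distance estimation (Yatracos, 1985) and sample compression (Littlestone and Warmuth, 1986).

## 3 Background

### 3.1 Tree MDPs and Their Rank

Let $\mathcal A$ be a finite set of actions and $\mathcal O$ a countable set of observations. A history $h=a_1o_1\cdots a_to_t$ has length $|h|=t$. A *tree MDP* specifies a distribution $P(\cdot\mid h,a)$ on $\mathcal O$ for every finite history and action. A policy specifies distributions $\pi(\cdot\mid h)$ on $\mathcal A$. An initial observation can be modeled by a dummy first action.

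We write $P(h)$ for the product of the observation probabilities along $h$, and $\pi(h)$ for the product of the action probabilities. For a continuation $\tau$ of $h$, the latter product is written $\pi(\tau\mid h)$.

**Definition 1.** The *rank* of a tree MDP is the rank of the infinite matrix $[P(h\tau)]_{h,\tau}$.

A time-invariant POMDP with $K$ hidden states has rank at most $K$, whatever its emission distributions. A time-invariant MDP with Bernoulli rewards and transitions $\langle\phi(s,a),\mu(s')\rangle$, for unknown $k$-dimensional features, has rank at most $2k|\mathcal A|+1$.

### 3.2 Off-policy Value Evaluation

Rewards are part of the observations, so the return is a known function $G$ from histories of length $H$ to $[0,1]$. We want to estimate the value of a given target policy $\pi_1$,
$$v=\sum_{|h|=H}\pi_1(h)G(h)P(h).$$
The data are $n\ge3$ independent trajectories of length $H$. They come from a known behavior policy with $\pi_0(a\mid h)\ge p$ for all $a$ and $h$. Both policies may depend on the entire history.

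**Notation.** Given a bound $K$ on the rank, set
$$L=4K,\quad D=4K^2,\quad N=(2H+3)^{2K},\quad \alpha=1+1/H,\quad \Gamma=H\ln(n)/p .$$
The letter $c$ denotes an absolute constant that may change between occurrences. We write $X\lesssim Y$ for $X\le\Gamma^{cK}Y$. In the estimator and its analysis we assume $H\ge L$, since IS suffices otherwise. Then $\Gamma\ge\max(4,K,H,|\mathcal A|,\ln n)$ and $N\lesssim1$.

### 3.3 Linear Models

A *linear model* of dimension $d$ consists of a row vector $x$, a family $B=(B_{ao})$ of $d\times d$ matrices, and a column vector $\beta$. It gives the history $h$ the weight
$$M(h)=xB_h\beta,\qquad B_h=B_{a_1o_1}\cdots B_{a_to_t}.$$
Its value is $v(M)=\sum_{|h|=H}\pi_1(h)G(h)M(h)$. It is *supported on* $\Omega$ if $B_{ao}=0$ for $o\notin\Omega$. For a function $g$ on $\mathcal O$ we put $B_{a,g}=\sum_og(o)B_{ao}$, and we write $B_{a,E}$ when $g=\mathbf 1_E$.

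**Definition 2.** The family $B$ is *$r$-stable* for a seminorm $\|\cdot\|$ on row vectors if $\sum_o\|yB_{ao}\|\le\alpha^r\|y\|$ for all $y$ and $a$.

By induction, stability implies that for every policy $\pi$ and every $t\le H$,
$$\sum_{|h|=t}\pi(h)\|yB_h\|\le e^r\|y\|.\tag{1}$$
Given a norm on rows, columns carry the dual norm $\|\cdot\|_*$ and matrices carry the operator norm.

## 4 The Replay Estimator

### 4.1 The Estimator

We cannot learn the distribution of the observations. We instead learn how the environment behaves on sets that the target policy can recognize.

**1) The pool.** Let $m=\lfloor n/2\rfloor$. From each of the first $m$ trajectories, take the observation at an independent uniform time in $\{1,\dots,L\}$. Call these observations $X_1,\dots,X_m$, and let $\Omega$ be the set of their values.

**2) Probes.** A *script* of length $\ell$ is a deterministic $\ell$-step environment with states $1,\dots,N$. It consists of:

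- a start state;
- a table mapping each (step, state, action) to an observation in $\Omega$ and a next state;
- a sign $\pm1$ for each final state.

For a script $Z$, let $Z(\tau)$ be the final sign if the script answers the actions of $\tau$ with the observations of $\tau$, and $0$ otherwise. Running the target against the script, starting from $h$, gives
$$\psi_Z(h)=\sum_{|\tau|=H-|h|}\pi_1(\tau\mid h)G(h\tau)Z(\tau)\in[-1,1].$$

A *probe* is a function $\psi(o)=\psi_Z(hao)$ on $\mathcal O$, where $|h|<H$, the observations of $h$ lie in $\Omega$, and $Z$ has length $H-|h|-1$. A *probe set* is a set $\{o:\psi(o)\ge\psi(o')\}$ with $\psi$ a probe and $o'\in\Omega$.

**3) Events.** A *cell* of a function $F:\mathcal O\to\mathbb Z^D$ is the set of $o$ for which $F(o)$ satisfies at most $N$ given affine inequalities, strict or weak. A set is *admissible* for $F$ if it is a probe set or a cell of $F$.

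Start from $F=0$. A *move* adds $\pm\mathbf 1_E$ to one coordinate of $F$, where $E$ is admissible for the current $F$. Let $\mathcal E_T$ consist of the sets admissible for some $F$ reachable in at most $T$ moves. These families increase with $T$.

A *$T$-event* is a sequence $\omega=(a_1,E_1,\dots,a_\ell,E_\ell)$ with $0\le\ell\le L$ and all $E_t\in\mathcal E_T$. Put
$$M(\omega)=\sum_{o_1\in E_1,\dots,o_\ell\in E_\ell}M(a_1o_1\cdots a_\ell o_\ell),$$
and define $P(\omega)$ in the same way. Let $\widehat P(\omega)$ be its IS estimate from the remaining $n-m$ trajectories. A trajectory whose length-$\ell$ prefix $h$ matches $\omega$ contributes $1/\pi_0(h)$ to this average, and any other trajectory contributes $0$. The estimate is unbiased, and its terms lie in $[0,p^{-L}]$.

**4) The fit.** A *candidate* is a linear model that satisfies three conditions:

- it has dimension at most $K$ and is supported on $\Omega$;
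- all its weights are nonnegative;
- it is $1$-stable for some norm in which $\|x\|\le1$ and $\|\beta\|_*\le1$.

Its misfit is
$$\operatorname{err}(M)=\max_{1\le T\le2n}\ \max_{T\text{-events }\omega}\ \frac{\big|\sqrt{M(\omega)}-\sqrt{\widehat P(\omega)}\big|}{\sqrt T}.$$
Choose a candidate $\widehat M$ whose misfit is within $n^{-1/2}$ of the infimum, and output $\widehat v=v(\widehat M)$. If $H<L$, output the ordinary IS estimate instead.

### 4.2 Error Analysis

**Theorem 1.** *There is an absolute constant $c$ with the following property. For every tree MDP of rank at most $K$, every target policy, every return $G$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\widehat v-v|\le\Big(\frac{H\ln n}{p}\Big)^{cK}\sqrt{\frac{\ln(2/\delta)}{n}}.$$

The theorem follows from two propositions, proved in Appendices B and C. The first is deterministic.

**Proposition 1.** *Suppose two candidates satisfy $|\sqrt{M_1(\omega)}-\sqrt{M_2(\omega)}|\le\eta\sqrt T$ for all $T\le2n$ and all $T$-events $\omega$. Then $|v(M_1)-v(M_2)|\lesssim\eta+n^{-1/2}$.*

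**Proposition 2.** *Let $\iota=\ln(2/\delta)\le n$. With probability at least $1-\delta$, some candidate $M^\circ$ satisfies $\operatorname{err}(M^\circ)+|v(M^\circ)-v|\lesssim\sqrt{\iota/n}$.*

*Proof of Theorem 1.* If $H<L$, the IS terms lie in $[0,p^{-4K}]$ and Hoeffding's inequality applies. Suppose $H\ge L$. If $\iota>n$, the bound is trivial, because $0\le\widehat v\le e$ by (1). Otherwise, $\widehat M$ and $M^\circ$ satisfy the hypothesis of Proposition 1 with $\eta=2\operatorname{err}(M^\circ)+n^{-1/2}$. Proposition 2 completes the proof. ∎

The root-$n$ rate comes from a cancellation in Proposition 1. For each $T$, we replace the two candidates by surrogates built from $T$ moves. Passing from $T$ to $2T$ changes the gap between their values by a combination of discrepancies on $2T$-events, with coefficients of order $T^{-1/2}$. Each discrepancy is of order $\sqrt{T/n}$. Every scale therefore contributes the same order, $n^{-1/2}$, and there are only logarithmically many scales.

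### 4.3 Confidence Intervals and Policy Selection

The estimator does not depend on $\delta$, so a union bound gives simultaneous intervals.

**Corollary 1.** *Let $\Pi$ be a finite class of history-dependent policies, fixed before seeing the data. Let $\Delta=\Gamma^{cK}\sqrt{\ln(2|\Pi|/\delta)/n}$, with $c$ as in Theorem 1. With probability at least $1-\delta$, the replay estimate of every policy in $\Pi$ is within $\Delta$ of its value. On this event, the policy with the largest estimate is $2\Delta$-optimal in $\Pi$.*

For safe policy improvement, include $\pi_0$ in $\Pi$ and switch policies only when the estimated gain exceeds $2\Delta$. The class need not contain an optimal policy.

## 5 Hardness of Off-policy Value Evaluation

The exponent of $H$ cannot be sublinear in $K$. Dann et al. (2021) prove a lower bound of this kind for policy search. For completeness, we give a short version for evaluation, using a similar slow chain.

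**Proposition 3.** *Let $H\ge K\ge2$, with two actions, two observations and a uniform behavior policy. There are a target policy and a return for which every estimator, on some tree MDP of rank at most $K$, has error at least*
$$\tfrac18K^{-K}\min\Big\{1,\sqrt{H^{K-1}/(2n)}\Big\}$$
*with probability at least $1/4$.*

*Proof.* The hidden states are $0,\dots,K-1$, and the initial state is $0$. The action *reset* returns to state $0$. Below the top state, the action *advance* moves up with probability $1/H$ and otherwise stays. At the top state it stays, and emits $1$ with probability $\theta/H$. All other observations are $0$.

The target always advances, and the return indicates whether a $1$ occurred. We compare $\theta=1$ with $\theta=1-\epsilon$, where $\epsilon$ is the minimum in the statement.

**1) The value gap.** Under the target and $\theta=1$, exactly one $1$ occurs with probability $\binom HKH^{-K}(1-1/H)^{H-K}\ge K^{-K}/4$. The second environment is obtained by erasing each $1$ with probability $\epsilon$. The values therefore differ by at least $\epsilon K^{-K}/4$.

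**2) The information.** Under the behavior policy, for $i\ge1$,
$$\Pr(s_{t+1}=i)\le\tfrac12\Pr(s_t=i)+\tfrac1{2H}\Pr(s_t=i-1).$$
Hence $\Pr(s_t=i)\le H^{-i}$. Each advance at the top state contributes at most $2\epsilon^2/H$ to the KL divergence of the second environment from the first. Even with the hidden states revealed, the divergence of the data is at most $n\epsilon^2H^{1-K}\le1/2$. Pinsker's inequality and Le Cam's two-point bound finish the proof. ∎

**Implication.** For fixed $K$ and $p$, the minimax sample complexity at small accuracy $\varepsilon$ is $H^{\Theta(K)}/\varepsilon^2$ up to logarithms, with two observations or with infinitely many. The fitted model has to depend on the evaluation task for this to hold. Already for $K=H=1$, a single model that is accurate for every return would estimate a distribution in total variation, which takes $\Omega(|\mathcal O|)$ samples.

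## 6 Conclusions

A bound on the rank of a tree MDP is enough to combine two properties: the independence of the observation space that IS enjoys, and a polynomial dependence on the horizon. The result is statistical. The estimator is not claimed to be unbiased or computationally efficient, and we have not optimized $c$. An efficient implementation and the best exponent for unrestricted observation spaces are left for future work.

## A Stable Families

We use two standard facts.

**Spanners** (Awerbuch and Kleinberg, 2004). A compact subset of a finite-dimensional space contains a basis of its span in which all its elements have coordinates in $[-1,1]$. A basis of maximal absolute determinant works. Applying this to the unit ball shows that a family that is $r$-stable for a norm satisfies
$$\sum_o\|B_{ao}\|\le d\alpha^r.\tag{2}$$

**Nets.** The unit sphere and unit ball of a $d$-dimensional normed space have $\epsilon$-nets of size at most $(1+2/\epsilon)^d$. The convex hull of an $\epsilon$-net of the sphere contains the ball of radius $1-\epsilon$. In particular, for $d\le2K$ there are $N$ unit vectors whose convex hull contains the ball of radius $1/\alpha$.

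For a family $B$ of dimension $d$ and a column $\zeta$, define the *short tests*
$$\mathcal T(B,\zeta)=\{B_{a_1,g_1}\cdots B_{a_\ell,g_\ell}\zeta:\ 0\le\ell<d,\ |g_i|\le1\}.$$
This set is compact by (2). The first lemma shows that short tests control long products.

**Lemma 1.** *Let $B$ be $3$-stable for a norm in dimension $d\le2K$, and let $\zeta$ be any column. Then $B$ is $4$-stable for a seminorm $\|\cdot\|_\zeta$ that satisfies*
$$|y\zeta|\le\|y\|_\zeta\lesssim\max_{u\in\mathcal T(B,\zeta)}|yu|.$$
*Consequently, for every policy $\pi$ and every $t\le H$,*
$$\sum_{|h|=t}\pi(h)|yB_h\zeta|\lesssim\max_{u\in\mathcal T(B,\zeta)}|yu|.\tag{3}$$

*Proof.* Assume $\zeta\ne0$, since otherwise the zero seminorm works. By John's theorem, choose an inner product on columns with $\|u\|_2\le\|u\|_*\le\sqrt d\|u\|_2$. Since $\alpha^3<2$, every $B_{a,g}$ with $|g|\le1$ has Euclidean operator norm at most $2\sqrt d$.

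**1) A greedy basis.** Put $\zeta_1=\zeta$. Given $U_j=\operatorname{span}(\zeta_1,\dots,\zeta_j)$, choose $i\le j$, $a$ and $|g|\le1$ to maximize the Euclidean distance of $B_{a,g}\zeta_i/(2\sqrt d)$ from $U_j$. If this distance is zero, stop and set $k=j$. Otherwise, let $\zeta_{j+1}$ be the component of the maximizing vector orthogonal to $U_j$. The final space $U_k$ is invariant under every $B_{ao}$.

Write $\zeta_j=\sigma_jb_j$ with $\sigma_j>0$ and $\|b_j\|_2=1$. We have $\sigma_{j+1}\le\sigma_j$. If the maximizer has $i<j$, this follows from the previous greedy choice. If $i=j$, it follows from the operator norm bound.

For all $i$ and $j$,
$$|\langle b_j,B_{a,g}b_i\rangle|\le2\sqrt d\,\sigma_j/\sigma_i .$$
For $i<j$ this is the greedy rule, and for $i\ge j$ it is again the norm bound. Choosing $g$ to be a sign function gives
$$\sum_o|\langle b_j,B_{ao}b_i\rangle|\le2\sqrt d\,\sigma_j/\sigma_i.\tag{4}$$
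The same bound shows that the orthogonalization subtracts each earlier $\zeta_l$ with a coefficient in $[-1,1]$. By induction, $\zeta_j$ is a combination of tests of length less than $j$, with absolute coefficients summing to at most $3^{j-1}$.

**2) Partial seminorms.** Let $\|y\|_{(l)}=\max\{|yu|:u\in U_l,\ \|u\|_*\le1\}$. These seminorms increase with $l$, are at most $\|y\|$, and satisfy
$$|yb_l|/\sqrt d\le\|y\|_{(l)}\le\sum_{i\le l}|yb_i|.$$

Fix $l$. By the Hahn–Banach theorem, $y=y'+y''$, where $\|y'\|=\|y\|_{(l)}$ and $y''$ vanishes on $U_l$. For $j>l$ we have $|y''b_j|\le|yb_j|+|y'b_j|\le2\sqrt d\|y\|_{(j)}$. Apply stability to $y'$. For $y''$, expand each $B_{ao}b_i$ with $i\le l$ in the basis $b_1,\dots,b_k$ and use (4). The result is
$$\sum_o\|yB_{ao}\|_{(l)}\le\alpha^3\|y\|_{(l)}+4d^2\sum_{j>l}\frac{\sigma_j}{\sigma_l}\|y\|_{(j)}.\tag{5}$$

**3) Combining them.** Put $R=8d^2H$ and $\|y\|_\zeta=\sum_{l=1}^kR^l\sigma_l\|y\|_{(l)}$. Since $\sum_{l<j}R^l\le2R^{j-1}$, inequality (5) gives
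$$\sum_o\|yB_{ao}\|_\zeta\le(\alpha^3+1/H)\|y\|_\zeta\le\alpha^4\|y\|_\zeta .$$
The term $l=1$ is at least $|y\zeta|$. Also $\sigma_l\|y\|_{(l)}\le\sum_{i\le l}|y\zeta_i|$, so
$$\|y\|_\zeta\le d^2(3R)^d\max_{u\in\mathcal T(B,\zeta)}|yu|.$$
Inequality (3) follows from (1). ∎

The second lemma shows that a stable model is an average of scripts.

**Lemma 2.** *Let $B$ have dimension at most $2K$ and be supported on $\Omega$. Suppose it is $4$-stable for a seminorm with $|y\beta|\le\|y\|$ for all $y$. For each $y$ and each $\ell<H$, there are a number $C\in[0,e^5\|y\|]$ and a random script $Z$ such that*
$$yB_\tau\beta=C\,\mathbb E[Z(\tau)]\qquad\text{whenever }|\tau|=\ell.$$

*Proof.* The kernel of the seminorm is invariant under $B$ and is annihilated by $\beta$. We may therefore pass to the quotient. If the quotient is zero, take $C=0$.

Otherwise, take unit vectors $y_1,\dots,y_N$ such that every $y$ is $\alpha\|y\|$ times a convex combination of them. By stability,
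$$y_iB_{ao}=\alpha^5\sum_jJ(o,j\mid i,a)\,y_j,$$
where $J\ge0$ and $\sum_{o\in\Omega,\,j}J(o,j\mid i,a)\le1$. Since $0$ is a convex combination of the $y_j$, we can add mass to make each sum equal to one without changing this identity.

Draw the start state from the convex combination representing $y$. Draw every table entry independently from $J$. Draw the sign of state $j$ independently, with mean $y_j\beta$. A run reads one table entry per step, so the claim holds with $C=\alpha^{5\ell+1}\|y\|$. ∎

We also need a telescoping identity. Fix $x$ and $\beta$, and write $v(B')$ for the value of $(x,B',\beta)$. Put
$$V'(h)=\sum_{|\tau|=H-|h|}\pi_1(\tau\mid h)G(h\tau)B'_\tau\beta .$$
Replacing $B'$ by another stable family $B''$, one step at a time, gives
$$v(B'')-v(B')=\sum_{|h|<H}\sum_a\pi_1(h)\pi_1(a\mid h)\,xB''_hS(h,a),\tag{6}$$
where $S(h,a)=\sum_o(B''_{ao}-B'_{ao})V'(hao)$.

## B Proof of Proposition 1

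Form the direct sum of the two candidates, with the sum of their norms, and negate the second initial vector. This gives a $1$-stable model $(x,B,\beta)$ of dimension $d\le2K$, with $\|x\|\le2$, $\|\beta\|_*\le1$ and weights $M_1-M_2$. We must bound $|v(B)|$.

Let $\kappa=2d|\mathcal A|$. By (2), there is a probability distribution $q$ with support $\Omega$ such that $\|B_{ao}\|\le\kappa q(o)$ for all $a$ and $o$. For $q(E)>0$, put
$$W_{a,E}=B_{a,E}/\sqrt{q(E)}.$$
Let $\mathcal W_T$ be the convex hull of the matrices $\pm W_{a,E}$ with $a\in\mathcal A$ and $E\in\mathcal E_T$. Its elements have norm at most $\kappa$.

For a $T$-event $\omega$, both $M_1(\omega)$ and $M_2(\omega)$ are at most $\prod_t\kappa q(E_t)$. The hypothesis thus gives
$$|M_1(\omega)-M_2(\omega)|\le2\eta\sqrt T\prod_t\sqrt{\kappa q(E_t)}.$$
By multilinearity, for $T\le2n$,
$$|xW_1\cdots W_\ell\beta|\lesssim\eta\sqrt T\qquad(\ell\le L,\ W_i\in\mathcal W_T).\tag{7}$$

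The next lemma constructs the surrogates. Its essential feature is that one convex body, $\mathcal W_T$, controls both the surrogate and its error.

**Lemma 3.** *There is an integer $T_0\lesssim1$ with the following property. For each $T\in[T_0,2n]$, there is a family $B^T$, supported on $\Omega$ and $3$-stable for the norm above, such that for all $a$:*

*(a) $B^T_{a,g}\in\Gamma^c\,\mathcal W_T$ whenever $|g|\le1$;*

*(b) $(B-B^T)_{a,\psi}\in\Gamma^cT^{-1/2}\,\mathcal W_T$ for every probe $\psi$.*

*Proof.* Treat each action $a$ separately. Inner products and norms of functions are taken in $L^2(q)$.

Choose a spanner $w_1,\dots,w_k$ of $\{W_{a,E}:E\in\mathcal E_T\}$, where $k\le D$. Extend its coordinate functionals linearly to all matrices. Let $\theta_j(o)$ be the $j$-th functional applied to $B_{ao}/q(o)$. For $E\in\mathcal E_T$ we then have
$$B_{a,E}=\sum_j\langle\theta_j,\mathbf 1_E\rangle w_j,\qquad|\langle\theta_j,\mathbf 1_E\rangle|\le\sqrt{q(E)}.\tag{8}$$

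**1) Construction.** Put $\lambda=2(1+\ln 2n)$ and $\gamma=\sqrt{2D\lambda/T}$. Start from $F=0$. As long as some admissible $E$ and some $j\le k$ satisfy
$$|\langle\theta_j-\gamma F_j,\mathbf 1_E\rangle|>\gamma,$$
add $\mathbf 1_E$ to $F_j$ with the sign of this inner product. Each such move increases
$$\Phi=\sum_j\big(2\gamma\langle\theta_j,F_j\rangle-\gamma^2\|F_j\|^2\big)$$
by at least $2\gamma^2-\gamma^2q(E)\ge\gamma^2$.

After at most $T$ moves, the sets $\{F_j\ge s\}$ and $\{F_j\le-s\}$ belong to $\mathcal E_T$. By (8) and Cauchy–Schwarz,
$$\begin{aligned}\langle\theta_j,F_j\rangle&\le\sum_{s=1}^T\Big(\sqrt{q(F_j\ge s)}+\sqrt{q(F_j\le-s)}\Big)\\&\le\Big(\sum_{s=1}^T\frac2s\Big)^{1/2}\Big(\sum_{s=1}^Ts\,q(|F_j|\ge s)\Big)^{1/2}\le\sqrt\lambda\,\|F_j\|.\end{aligned}$$
Therefore
$$0\le\Phi\le D\lambda-\sum_j\big(\gamma\|F_j\|-\sqrt\lambda\big)^2.$$
Since $T\gamma^2=2D\lambda$, the procedure stops before making $T$ moves. At that point $\gamma\|F_j\|\le2\sqrt{D\lambda}$ for every $j$. Define
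$$B^T_{ao}=\gamma q(o)\sum_jF_j(o)w_j.$$

**2) Properties (a) and (b).** The coefficient of $w_j$ in $B^T_{a,g}$ is $\gamma\langle F_j,g\rangle$, which proves (a). By (8) and the stopping rule,
$$(B-B^T)_{a,E}\in D\gamma\,\mathcal W_T\quad\text{for every }E\text{ admissible for the final }F.\tag{9}$$
On $\Omega$, a probe equals its minimum plus a nonnegative combination of indicators of probe sets, with total weight at most $2$. The constant function on $\Omega$ is also the indicator of a probe set. Hence $(B-B^T)_{a,\psi}\in3D\gamma\,\mathcal W_T$, which proves (b).

**3) Stability.** Take dual unit vectors $z_1,\dots,z_N$ with $\|y\|\le\alpha\max_iyz_i$ for all $y$. Fix $y$. Partition $\mathcal O$ according to the first index $i$ that maximizes $\sum_jF_j(o)\,yw_jz_i$. The parts $E_1,\dots,E_N$ are cells of $F$. By (9),
$$\begin{aligned}\sum_o\|yB^T_{ao}\|&\le\alpha\sum_iyB^T_{a,E_i}z_i\\&\le\alpha\Big(\sum_iyB_{a,E_i}z_i+ND\gamma\kappa\|y\|\Big)\le\alpha(\alpha+ND\gamma\kappa)\|y\|.\end{aligned}$$
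This is at most $\alpha^3\|y\|$ when $T\ge T_0:=\lceil2D\lambda(ND\kappa H)^2\rceil$. ∎

We now prove the proposition. If $T_0>n$, then $n\lesssim1$ and the claim follows from (1). Otherwise, consider the scales $T_0,2T_0,4T_0,\dots$, ending at the first scale $T_*\ge n$. Note that $T_*\le2n$.

**1) The coarsest scale.** Apply (3) to $B^{T_0}$ with $\zeta=\beta$. By (a), each short test is a product of fewer than $d$ matrices from $\Gamma^c\mathcal W_{T_0}$, applied to $\beta$. Hence (7) gives
$$|v(B^{T_0})|\lesssim\eta\sqrt{T_0}\lesssim\eta.$$

**2) Continuation values.** Let $B'=B^T$ at any of the scales. Choose a spanner $u_1,\dots,u_k$ of $\mathcal T(B',\beta)$, and rows $y_j$ with $y_ju_i=\mathbf 1\{i=j\}$.

Let $\|\cdot\|_\beta$ be the seminorm given by Lemma 1 for $B'$. The spanner property gives $\|y_j\|_\beta\lesssim1$. A row that annihilates all the $u_j$ has seminorm zero, so it annihilates every $B'_\tau\beta$. It follows that
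$$V'(hao)=\sum_j\big(y_jV'(hao)\big)u_j .$$

Apply Lemma 2 to $y_j$ with the seminorm $\|\cdot\|_\beta$. It gives $y_jV'(hao)=C_j\,\mathbb E[\psi_{Z_j}(hao)]$, with $C_j\lesssim1$ and with the law of $Z_j$ independent of $o$. Only histories with observations in $\Omega$ contribute to (6). For these, $\psi_j(o)=\psi_{Z_j}(hao)$ is a probe, and
$$S(h,a)=\sum_jC_j\,\mathbb E\big[(B''-B')_{a,\psi_j}\big]u_j.\tag{10}$$

**3) Consecutive scales.** Take $B'=B^T$ and $B''=B^{2T}$. Applying (b) at both scales gives
$$(B''-B')_{a,\psi}\in\Gamma^cT^{-1/2}\mathcal W_{2T}.$$
Let $\xi_1,\xi_2,\dots$ be a spanner of $\{Wu_j:W\in\mathcal W_{2T},\ j\le k\}$. It has at most $d$ elements and does not depend on $h$ or $a$. By (10),
$$|xB''_hS(h,a)|\lesssim T^{-1/2}\sum_i|xB''_h\xi_i|.$$
Substitute this in (6), and apply (3) to $B''$ with $\zeta=\xi_i$. We obtain
$$|v(B^{2T})-v(B^T)|\lesssim T^{-1/2}\max_i\ \max_{u\in\mathcal T(B'',\xi_i)}|xu|.$$
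By (a), each such $u$ is a product of at most $2d-1\le L$ matrices from $\Gamma^c\mathcal W_{2T}$, applied to $\beta$. By (7), $|xu|\lesssim\eta\sqrt{2T}$. The powers of $T$ cancel, leaving
$$|v(B^{2T})-v(B^T)|\lesssim\eta.$$

**4) The finest scale.** Take $B'=B^{T_*}$ and $B''=B$. Since $\|u_j\|_*\le2^d$, equation (10) and property (b) give $\|S(h,a)\|_*\lesssim T_*^{-1/2}$. By (1) and (6),
$$|v(B)-v(B^{T_*})|\lesssim n^{-1/2}.$$

There are at most $2+\log_2n$ scales. Summing the bounds proves Proposition 1. ∎

## C Proof of Proposition 2

We begin with a concentration bound for functions that depend on a few sample points.

**Lemma 4.** *Let $X_1,\dots,X_m$ be i.i.d. with law $\nu$. Consider a list of $I$ functions with values in $[0,b]$, each determined by the sample points at a fixed set of at most $J$ indices. With probability at least $1-\delta'$, every function $Y$ in the list satisfies*
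$$\bigg|\sqrt{\frac1m\sum_iY(X_i)}-\sqrt{\mathbb E_\nu Y}\bigg|\le3\sqrt{\frac{b\ln(2I/\delta')}m}+\sqrt{\frac{bJ}m}.$$

*Proof.* Condition on the points that determine $Y$, and replace their terms in the average by fresh draws. This changes the square root of the average by at most $\sqrt{bJ/m}$.

Put $\mu=\mathbb E_\nu Y$ and $s=b\ln(2I/\delta')/m$. By Bernstein's inequality, the new average is within $\sqrt{2\mu s}+2s/3$ of $\mu$, except with probability $\delta'/I$. If $\mu\ge s$, the square roots differ by at most this deviation divided by $\sqrt\mu$. If $\mu<s$, they differ by at most the square root of the deviation. Both bounds are at most $3\sqrt s$. A union bound finishes the proof. ∎

**1) Counting events.** Describe pool observations by their indices. A script has at most $HN|\mathcal A|$ table entries. A script or a probe set is therefore specified by $\lesssim1$ bits and depends on $\lesssim1$ pool entries.

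Within $2n$ moves, $F$ takes values in the grid $\{-2n,\dots,2n\}^D$. By Sauer's lemma, affine inequalities cut out at most $((4n+1)^D+1)^{D+1}$ subsets of this grid. Given $F$, a cell thus takes $\lesssim1$ bits to specify.

Consequently, the $T$-events come from a fixed list of at most $\exp(\Gamma^{cK}T)$ descriptions, each involving at most $\Gamma^{cK}T$ pool entries.

Condition on the pool, and apply Lemma 4 with $J=0$ to the remaining trajectories. Take a union bound over $T\le2n$. With probability at least $1-\delta/4$, every $T$-event satisfies
$$\Big|\sqrt{\widehat P(\omega)}-\sqrt{P(\omega)}\Big|\lesssim\sqrt{T\iota/n}.\tag{11}$$

**2) A realization of the environment.** Take as row space the span of the functions $\tau\mapsto P(h\tau)$, which has dimension at most $K$. Let $x$ be the function $P$. Let $B_{ao}$ be the shift $y(\cdot)\mapsto y(ao\,\cdot)$, and let $\beta$ be evaluation at the empty history. Then $P(h)=xB_h\beta$. Define the norm
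$$\|y\|=\sup_t\sup_\pi\sum_{|\tau|=t}\pi(\tau)|y(\tau)|.$$
We have $\|xB_h\|=P(h)$ and $\|\beta\|_*\le1$.

The inner supremum is nondecreasing in $t$, because $y(\tau)=\sum_oy(\tau ao)$. A policy can play $a$ and then follow a different continuation for each $o$. Together these facts give $\sum_o\|yB_{ao}\|\le\|y\|$, so $B$ is $0$-stable.

Let $\nu$ be the common law of the $X_i$. For any actions $a_1,\dots,a_t$ with $t\le L$,
$$\sum_{o_1,\dots,o_{t-1}}P(a_1o_1\cdots a_to)\le Lp^{-L}\nu(o).\tag{12}$$
Apply (3) with $y=x$ and $\zeta=B_{ao}\beta$, and bound the short tests by (12). For every $t<H$ and every $a$, this gives
$$\sum_{|h|=t}\pi_1(h)P(hao)\lesssim\nu(o).\tag{13}$$

**3) The candidate.** Put $b=n/(\Gamma^{c'}\iota)$, for an absolute constant $c'$ chosen below. Define
$$\mathcal O'=\Big\{o:\ \nu(o)>0,\ \sum_a\|B_{ao}\|\le b\,\nu(o)\Big\}.$$
By (2),
$$\nu(\mathcal O\setminus\mathcal O')\le K|\mathcal A|/b\lesssim\iota/n.\tag{14}$$
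Set $w(o)=\#\{i:X_i=o\}/(m\nu(o))$ on $\mathcal O'$, and $w=0$ elsewhere. Let $B^\circ_{ao}=w(o)B_{ao}$ and $M^\circ=(x,B^\circ,\beta)$. This model is supported on $\Omega$ and has nonnegative weights.

It remains to check stability. For a unit vector $y$, the sum $\sum_o\|yB^\circ_{ao}\|$ is the pool average of the function $\mathbf 1_{\mathcal O'}(o)\|yB_{ao}\|/\nu(o)$. This function lies in $[0,b]$ and has mean at most $1$.

Apply Lemma 4 with $J=0$ to all actions and to a $1/(4H)$-net of the unit sphere. The net has at most $(8H+1)^K$ points. For $c'$ large enough, all these averages are at most $(1+\frac1{10H})^2$, with probability at least $1-\delta/4$. By convexity, the sum is then at most
$$\Big(1+\frac1{10H}\Big)^2\Big/\Big(1-\frac1{4H}\Big)\le\alpha$$
on the whole unit sphere. On this event $M^\circ$ is a candidate, and we work on this event below.

**4) Its misfit.** Fix a $T$-event $\omega$ of length $\ell$. Pass from $M^\circ(\omega)$ to $P(\omega)$ by replacing $B^\circ$ with $B$, from left to right. At step $t$, put
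$$y=xB_{a_1,E_1}\cdots B_{a_{t-1},E_{t-1}},\qquad z=B^\circ_{a_{t+1},E_{t+1}}\cdots B^\circ_{a_\ell,E_\ell}\beta .$$
This step changes $\sum_{o\in E_t}w(o)\,yB_{a_to}z$ into $\sum_{o\in E_t}yB_{a_to}z$. Every term is nonnegative, and $\|z\|_*\le e$. By (12), $\|yB_{a_to}\|\lesssim\nu(o)$. Hence the function
$$Y_z(o)=\mathbf 1_{E_t\cap\mathcal O'}(o)\,|yB_{a_to}z|/\nu(o)$$
satisfies $0\le Y_z\lesssim1$. The first sum is its pool average. By (14), the second sum differs from $\mathbb E_\nu Y_z$ by $\lesssim\iota/n$.

Replace $z$ by its nearest point in a fixed $1/n$-net of the dual ball of radius $e$. This changes $Y_z$ uniformly by $\lesssim1/n$, and the net has at most $(1+2en)^K$ points. By step 1, the resulting functions form a list to which Lemma 4 applies with $\ln I\lesssim T$ and $J\lesssim T$.

Now use $|\sqrt s-\sqrt{s'}|\le\sqrt{|s-s'|}$ for the two approximations, sum over $t$, and take a union bound over $T$. Outside an event of probability $\delta/4$, every $T$-event satisfies
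$$\big|\sqrt{M^\circ(\omega)}-\sqrt{P(\omega)}\big|\lesssim\sqrt{T\iota/n}.$$
Together with (11), this gives $\operatorname{err}(M^\circ)\lesssim\sqrt{\iota/n}$.

**5) Its value.** Let $V^\circ$ denote the continuation values of $B^\circ$. Identity (6), with $B''=B$ and $B'=B^\circ$, reads
$$v-v(M^\circ)=\sum_{|h|<H}\sum_{a,o}\pi_1(h)\pi_1(a\mid h)\,(1-w(o))\,xB_{hao}V^\circ(hao).$$
Let $y_1,y_2,\dots$ be a spanner of the unit ball of the row space. Write $xB_{hao}=\sum_j\chi_j(hao)y_j$, so that $|\chi_j(hao)|\le P(hao)$.

By Lemma 2, $y_jV^\circ(hao)=C\,\mathbb E[\psi_Z(hao)]$ with $0\le C\le e^5$. Given the pool, both $C$ and the law of $Z$ depend only on $j$ and $|h|$. Therefore
$$|v-v(M^\circ)|\le e^5HK\max_{t,j,Z}\Big|\sum_o(1-w(o))f_{t,j,Z}(o)\Big|,$$
where
$$f_{t,j,Z}(o)=\sum_{|h|=t}\sum_a\pi_1(h)\pi_1(a\mid h)\,\chi_j(hao)\,\psi_Z(hao).$$

By (13), $|f_{t,j,Z}|\lesssim\nu$. Each of these functions is specified by $\lesssim1$ bits and depends on $\lesssim1$ pool entries. Apply Lemma 4 to the positive and negative parts of $\mathbf 1_{\mathcal O'}f_{t,j,Z}/\nu$, and use (14) outside $\mathcal O'$. Outside an event of probability $\delta/4$,
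$$|v-v(M^\circ)|\lesssim\sqrt{\iota/n}+\iota/n\lesssim\sqrt{\iota/n}.$$

The four failure probabilities sum to at most $\delta$, which proves Proposition 2. ∎
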